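# EFFICIENT ESTIMATION OF AN IMAGE WITH EDGES IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

We observe $n$ independent lines in $\mathbb R^N$, $N\ge2$, each drawn in a uniform direction through an unobserved point with density $f$. The density jumps across an unknown closed hypersurface, the edge, which is a normal graph over a known reference surface. Near the edge, the density and the size of the jump are bounded away from zero. On each side, $f$ is an unknown function of Hölder smoothness $\beta>0$. For analytic edges we find the exact local minimax constant for the position of the edge at a point. The mean squared error has order $(\log n)^{N-2}/n$, hence $1/n$ in the plane, and the unknown intensities cost exactly a factor $1+1/\beta$. When $\beta>(N+1)/2$, we also find the exact constant for the integrated squared error of the whole image. For edges of Sobolev smoothness $\alpha>(N+1)/2$ near the reference surface, the local minimax integrated risk for the edge is given by Pinsker's formula for direct observations, with a noise variance of order $1/(n\log n)$. The estimators use the parameters of the classes.

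*AMS subject classifications.* 44A12, 62G05, 62G20.
*Key words and phrases.* X-ray transform, edge estimation, exact minimax constants.

**1. Introduction.** In positron emission tomography, each recorded event is a line known to contain the point where a tracer decayed. The density of the tracer typically changes abruptly at the border of an organ or a lesion. These edges are often the object of the examination, and they can also account for most of the reconstruction error.

For images without edges the statistical theory is precise. Optimal rates are given by Johnstone and Silverman (1990) and Korostelev and Tsybakov (1993); see Brenner Miguel and Steck (2023) for recent adaptive results. Cavalier (2000) obtained the exact pointwise constant for densities whose Fourier transform decays exponentially. In Gaussian models, Cavalier and Tsybakov (2002) proved sharp adaptation over ellipsoids, and Monard, Nickl and Paternain (2019) proved efficiency for smooth linear functionals.

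For images with edges, the nonparametric results we know of concern rates. Candès and Donoho (2002) found the rate $n^{-2/5+o(1)}$ for planar images with twice differentiable edges in Gaussian noise; a logarithmic factor already appears in their lower bound. Goldenshluger and Spokoiny (2006) treat convex edges. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) study the one-dimensional analogue, a change point observed through a convolution. We know of no exact minimax constant for a nonparametric class of edges in tomography.

Here we obtain such constants. We impose Cavalier's condition on the edge, and ask only Hölder smoothness of the intensities on its two sides. In the plane, suppose that the Fourier coefficients of the edge, in arc length, decay like $e^{-\gamma|\lambda|}$. Then the efficient variance for its normal displacement at a point is

$$\Big(1+\frac1\beta\Big)\,\frac{\text{integral of }f\text{ over the tangent line}}{2\gamma\,(\text{jump of }f)^2}\;\frac1n .$$

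There is no logarithm because two logarithms cancel. An analytic curve has of the order of $\log n$ relevant parameters. On the other hand, a displacement of size $\varepsilon$ leaves the same amount of information at every dyadic scale between $\varepsilon$ and $\varepsilon^{1/(1+\beta)}$. At larger scales it can be imitated by a change of the intensities. The number of informative scales is therefore also of order $\log n$, and it produces the factor $1+1/\beta$.

This information is local along the edge. To first order, the tomographic problem thus behaves like a direct regression problem on the edge. This leads to the exact constant for the whole image, and to an exact constant for edges of finite smoothness.

Several ideas are borrowed. The cut-off which makes the bias negligible on analytic classes is that of Golubev and Levit (1996) and Cavalier (2000). The filter and prior for Sobolev classes are those of Pinsker (1980). That an edge is seen through its tangent lines is a classical principle [Quinto (1993)]. Normal limits with logarithmically divergent information go back to parametric work such as Woodroofe (1972).

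Section 2 describes the model and the estimator. Theorems 1 and 2 give the risks for an analytic edge and for the image, Theorem 3 shows that they cannot be improved, and Theorem 4 treats Sobolev edges. Section 3 contains the proofs.

**2. Problem statement and results.** Put $d=N-1$, and let $\rho_k$ be the area of the unit sphere of $\mathbb R^k$, with $\rho_1=2$. Let $X$ have density $f$, let $\Theta$ be independent of $X$ and uniform on $S^{N-1}$, and put $U=X-(X,\Theta)\Theta$. We observe $n$ independent copies $(\Theta_i,U_i)$. Their density is the X-ray transform

$$Pf(\theta,u)=\int_{\mathbb R}f(u+t\theta)\,dt$$

with respect to $du\,d\theta$, where $du$ is Lebesgue measure on $\theta^\perp$ and $d\theta$ is the uniform probability. We also write $Pf(\theta,x)$ for any point $x$ of the line. For $N=2$ this is the model of Cavalier (2000). For $N\ge3$ that paper uses hyperplanes, whereas we keep lines, which are what a scanner records.

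Let $M$ be a known compact real-analytic hypersurface, possibly disconnected, which bounds a bounded open set $\Omega$. Let $\nu$ be its outer unit normal. Fix $r>0$ such that $(y,t)\mapsto y+t\nu(y)$ is a diffeomorphism from $M\times[-3r,3r]$ onto a tube $\mathscr T$. In these coordinates $dx=j(y,t)\,dy\,dt$. A function $g$ on $M$ with $|g|\le r$ defines the edge $\Gamma_g$, formed by the points $x_g(y)=y+g(y)\nu(y)$. It bounds the set $\Omega_g$ which agrees with $\Omega$ outside $\mathscr T$ and with $\{t<g(y)\}$ inside. If $M$ is a sphere, these are star-shaped sets.

Let $e_i$ be a real orthonormal basis of eigenfunctions of the Laplacian of $M$, with eigenvalues $\lambda_i^2$, $\lambda_i\ge0$. Let $g_i$ be the coefficients of $g$. The class of edges $\mathscr G$ is one of

$$\mathscr A=\Big\{|g|\le r,\ \sum e^{2\gamma\lambda_i}g_i^2\le L\Big\},\qquad \mathscr S=\Big\{|g|\le r,\ \sum\lambda_i^{2\alpha}g_i^2\le L\Big\},$$

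where $\gamma,L>0$ and $\alpha>(N+1)/2$. The members of $\mathscr A$ are analytic [Seeley (1969)]. Both classes are bounded in $C^{1+s}$ for some $s>0$.

Fix $\beta,Q,c_0>0$ and a ball containing $\mathscr T$ in its interior. The class of images $\mathscr F(\mathscr G)$ consists of the probability densities

$$f=a+b\,1_{\Omega_g},\qquad g\in\mathscr G,$$

where $a$ and $b$ vanish outside the ball, have Hölder $C^\beta$ norms at most $Q$, and satisfy $\min(a,a+b,|b|)\ge c_0$ on $\mathscr T$. All three functions $g,a,b$ are unknown. We call $f_0=a_0+b_01_{\Omega_{g_0}}$ *interior* if the inequalities involving $r,L,Q,c_0$ are strict. We write $\mathscr U_\delta(f_0)$ for the images in the class such that $g,a,b$ are uniformly within $\delta$ of $g_0,a_0,b_0$.

Let $\nu_g(y)$ be the outer unit normal of $\Gamma_g$ at $x_g(y)$, and put

$$B(y)=b(x_g(y)),\qquad j_g(y)=j(y,g(y)),\qquad J_g(y)=j_g(y)\,(\nu(y),\nu_g(y)).$$

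Thus $B$ is the jump, and $j_g=J_g=1$ when $g=0$. Let $H_f(y)$ be the harmonic mean of $Pf(\theta,x_g(y))$ over the unit vectors $\theta\perp\nu_g(y)$. The information about the edge will be described by

$$I_f(y)=\frac{2\rho_d}{\rho_N}\,\frac{B(y)^2J_g(y)}{H_f(y)}.\tag{1}$$

Set $\mu=0$ for $\mathscr A$ and $\mu=1/(2\alpha+d)$ for $\mathscr S$, and define

$$\tau=\frac{1-d\mu}2,\qquad\tau'=\max\Big(\mu,\frac\tau{1+\beta}\Big),\qquad\ell_n=(\tau-\tau')\log n.\tag{2}$$

We have $0<\tau'<\tau$. The informative scales will be those between $n^{-\tau}$ and $n^{-\tau'}$.

The estimator is built from a weighted filtered backprojection. Filters of this kind are familiar in three-dimensional tomography; see Defrise, Townsend and Deconinck (1990). Write $\hat\kappa(\xi)=\int\kappa(x)e^{i(x,\xi)}dx$ and, on $\mathbb R^k$,

$$\|\kappa\|_{1/2}^2=(2\pi)^{-k}\int|\xi|\,|\hat\kappa(\xi)|^2d\xi.$$

For a smooth, even, positive function $w$ on $S^{N-1}$, let $\bar w(\xi)$ be its mean over the unit vectors orthogonal to $\xi$. For $\kappa\in C_c^\infty(\mathbb R^N)$ put

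$$T_w\kappa(\theta,u)=\frac{c_Nw(\theta)}{(2\pi)^d}\int_{\theta^\perp}\frac{|\xi|}{\bar w(\xi)}\,\hat\kappa(\xi)e^{-i(\xi,u)}d\xi,\qquad c_N=\frac{\rho_N}{2\pi\rho_d}.$$

LEMMA 1. *We have $\mathrm E_fT_w\kappa(\Theta,U)=\int\kappa f$ and*

$$\iint\frac{(T_w\kappa)^2}{w}\,du\,d\theta=\frac{c_N}{(2\pi)^N}\int\frac{|\xi|\,|\hat\kappa(\xi)|^2}{\bar w(\xi)}\,d\xi.\tag{3}$$

*If $\kappa$ is supported in a fixed ball, then $|T_w\kappa|\le C_{w,s}\|\kappa\|_{C^{1+s}}$ for $0<s<1$. On a line at distance $\varrho>0$ from its support, $|T_w\kappa|\le C_w\varrho^{-N}\|\kappa\|_{L_1}$.*

For an even $\varphi\in C_c^\infty(\mathbb R)$ and a cut-off $\Lambda$, let $\Pi$ be the operator on $M$ with kernel

$$q_y(y')=\sum_i\varphi(\lambda_i/\Lambda)e_i(y)e_i(y').$$

A small part of the sample gives preliminary estimates $\tilde g$ of $g$, $\tilde B$ of $B$, and $w_y$ of $1/Pf(\cdot,x_g(y))$. With the remaining $m$ observations we form

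$$\hat g(y)=\Pi\tilde g(y)+\frac1m\sum_{i=1}^mT_{w_y}\kappa_y(\Theta_i,U_i),\qquad\kappa_y(y',t)=\frac{q_y(y')\,\psi(t-\tilde g(y'))}{\tilde B(y')\,j(y',t)},\tag{4}$$

and truncate the result to $[-2r,2r]$. The profile $\psi$ equals one near zero and decreases logarithmically through the informative scales. It is defined in Section 3, together with the preliminary estimates.

For the analytic class, put

$$\sigma_n^2(f,y)=\frac{\rho_d}{d}\Big(\frac{\log n}{4\pi\gamma}\Big)^d\frac1{n\ell_nI_f(y)}=\Big(1+\frac1\beta\Big)\frac{\rho_NH_f(y)}{2d(2\pi\gamma)^dB(y)^2J_g(y)}\,\frac{(\frac12\log n)^{N-2}}n.\tag{5}$$

THEOREM 1. *Let $\beta>0$. There are estimators $g_n^*$ of the form (4) such that, uniformly in $f\in\mathscr F(\mathscr A)$ and $y\in M$,*

$$\mathrm E_f\big[(g_n^*(y)-g(y))^2\big]=\sigma_n^2(f,y)(1+o(1)),\qquad\frac{g_n^*(y)-g(y)}{\sigma_n(f,y)}\xrightarrow{\mathscr D}\mathscr N(0,1).$$

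REMARK 1. For $N=2$ and $g=0$, (5) is the formula of the Introduction. For $N=3$ and $g=0$ it equals $(1+1/\beta)H_f\log n/(8\pi\gamma^2B^2n)$. In the plane the weights cancel from $T_w$. In higher dimensions they are responsible for the harmonic mean: constant weights would give the arithmetic mean.

We turn to the whole image. Here and below $\|\cdot\|$ is the $L_2$ norm. Define

$$R_n(f)=\frac1{\sqrt\pi}\int_MB(y)^2j_g(y)\,\sigma_n(f,y)\,dy.$$

THEOREM 2. *Let $\beta>(N+1)/2$. There are estimators $f_n^*$ such that*

$$\limsup_{n\to\infty}\sup_{f\in\mathscr F(\mathscr A)}\frac{\mathrm E_f\|f_n^*-f\|^2}{R_n(f)}\le1.$$

REMARK 2. The estimator blurs the edge by a normal distribution function of width $\sigma_n$. Drawing a sharp edge at $g_n^*$ would multiply the constant by $\sqrt2$. The condition on $\beta$ makes the error of the intensities negligible.

Neither result can be improved, even in a small neighbourhood of a given image.

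THEOREM 3. *Let $\beta>0$, let $f_0\in\mathscr F(\mathscr A)$ be interior, and let $y\in M$ and $\delta>0$. With infima over all estimators,*

$$\liminf_{n\to\infty}\inf_{\bar g}\sup_{f\in\mathscr U_\delta(f_0)}\frac{\mathrm E_f[(\bar g(y)-g(y))^2]}{\sigma_n^2(f_0,y)}\ge1,\qquad\liminf_{n\to\infty}\inf_{\bar f}\sup_{f\in\mathscr U_\delta(f_0)}\frac{\mathrm E_f\|\bar f-f\|^2}{R_n(f_0)}\ge1.$$

REMARK 3. Suppose that $a_0,b_0$ are infinitely differentiable and that $f$ is known to be proportional to $a_0+b_01_{\Omega_g}$. Then the same results hold with $1+1/\beta$ replaced by $1$. For the upper bounds, take $\beta$ arbitrarily large. For the lower bounds, use case (II) of the proof with $\tau'=0$. Hence $1+1/\beta$ is exactly the price, in variance, of the unknown intensities.

For the Sobolev class, (2) gives $\ell_n=(2\alpha+d)^{-1}\min\{\alpha-1,\alpha\beta/(1+\beta)\}\log n$.

THEOREM 4. *Let $\alpha>(N+1)/2$ and $\beta>0$. Let $f_0\in\mathscr F(\mathscr S)$ be interior, with $g_0=0$. Put*

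$$V_n=\frac{\rho_d}{(2\pi)^d\,n\ell_n}\int_M\frac{dy}{I_{f_0}(y)},\qquad P_n=\frac1d\big((2\alpha+d)L\big)^{d/(2\alpha+d)}\Big(\frac{\alpha V_n}{\alpha+d}\Big)^{2\alpha/(2\alpha+d)}.$$

*Then the lower and upper limits, as $n\to\infty$, of*

$$P_n^{-1}\inf_{\bar g}\sup_{f\in\mathscr U_\delta(f_0)}\mathrm E_f\|\bar g-g\|^2$$

*both tend to $1$ as $\delta\to0$.*

The quantity $P_n$ is Pinsker's risk for observing $g$ itself in white noise of local variance $1/(n\ell_nI_{f_0})$. The smoothness of the intensities never affects its order. It affects the constant exactly when $\beta<\alpha-1$.

These results are asymptotic, and the remainder terms decrease slowly. They do not cover edges with corners, edges across which the density drops to zero, or hyperplane data in dimension three and higher. We also leave open adaptation to the smoothness parameters.

**3. Proofs.** Constants $c,C>0$ may change from line to line. Until the choices specific to each theorem are made, we treat both classes together, with $\Lambda=n^{\mu+o(1)}\to\infty$. We use two preliminary facts.

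First, $\Pi$ is a semiclassical pseudodifferential operator with principal symbol $\varphi(|\xi|)$ [Burq, Gérard and Tzvetkov (2004), Section 2; Zworski (2012), Chapter 14]. For all $k,k'$, uniformly on $M$,

$$|\nabla^kq_y(y')|\le C\Lambda^{d+k}(1+\Lambda|y-y'|)^{-k'},\qquad q_y(y)=\Big(\frac\Lambda{2\pi}\Big)^d\big([\varphi]+o(1)\big),\tag{6}$$

where $[\varphi]=\int_{\mathbb R^d}\varphi(|\xi|)d\xi$. In particular $\|q_y\|^2=(\Lambda/2\pi)^d([\varphi^2]+o(1))$, and $\Pi$ is bounded on $L_2$ and $L_\infty$ uniformly in $\Lambda$.

Second, a line meets a compact analytic hypersurface in finitely many points. By dominated convergence, $Pf(\theta,x)$ is therefore jointly continuous in $(g,a,b,\theta,x)$ wherever $g$ is analytic, the functions being given the uniform topology. Also $Pf\le C$ everywhere, and $Pf\ge c$ on lines meeting $\{|t|\le2r\}$.

PROOF OF LEMMA 1. Rotation invariance gives

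$$\int d\theta\int_{\theta^\perp}F(\theta,\xi)\,d\xi=\frac{\rho_d}{\rho_N}\int_{\mathbb R^N}\operatorname*{mean}_{\theta\perp\xi}F(\theta,\xi)\,\frac{d\xi}{|\xi|}.$$

With Fourier inversion this yields $\int T_w\kappa(\theta,x)d\theta=\kappa(x)$, hence the expectation. With Plancherel's identity on $\theta^\perp$ it yields (3).

By the projection theorem [Natterer (1986)], $T_w\kappa(\theta,\cdot)$ is obtained from $P\kappa(\theta,\cdot)$ by a Fourier multiplier on $\mathbb R^d$ which is homogeneous of degree one and smooth away from zero. Such a multiplier maps $C^{1+s}$ to $L_\infty$, by dyadic decomposition. Away from zero its kernel is $O(|u|^{-d-1})$. □

PROOF OF THEOREM 1. We compute the mean and variance of the statistic in (4), and then construct the preliminary estimates.

Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, such that $\int_0^\infty t^k\chi(t)dt=0$ for all integers $0\le k\le\beta$. For $0<2t_1<t_2\le r$, the *$(t_1,t_2)$-profile* is

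$$\psi(t)=\frac1l\int_{t_1}^{t_2/2}\chi(t/v)\,\frac{dv}v,\qquad l=\log\frac{t_2}{2t_1}.$$

For $t_2=2t_1$ it is $\chi(t/t_1)$, whose norm $\|\cdot\|_{1/2}$ does not depend on $t_1$. In both cases $\psi=1$ on $[-t_1,t_1]$, $\psi=0$ outside $[-t_2,t_2]$, $|\psi^{(k)}|\le C_kt_1^{-k}$, and $\psi$ has the vanishing moments of $\chi$.

Put $Y(v)=\int_0^v\hat\chi$, so that $Y(v)=\pi1_{\{v>1\}}+O(\min(v,1/v))$. Since $\hat\psi(\xi)=\{Y(t_2|\xi|/2)-Y(t_1|\xi|)\}/(l|\xi|)$, we get

$$\|\psi\|_{1/2}^2=\pi/l+O(l^{-2}),\qquad l\to\infty.\tag{7}$$

LEMMA 2. *Let $\tilde g\in\mathscr G$, let $|\tilde B|\ge c_0/2$, and let $\psi$ be the $(t_1,t_2)$-profile. Then $\int\kappa_yf=\Pi(g-\tilde g+R)(y)$ for all $y$, where*

$$|R|\le C\Big\{(|g-\tilde g|-t_1)_++t_1\big(t_1^{\beta\wedge1}+|\tilde B-B|\big)+t_2^{1+\beta}\Big\}.\tag{8}$$

PROOF. The Jacobian cancels in $\int\kappa_yf$. On the normal through $y'$, expand $a$ and $b$ about $t=\tilde g(y')$. The one-sided moments of $\psi$ vanish, so that, with $v=g(y')-\tilde g(y')$,

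$$\int\psi(t)f(y',\tilde g(y')+t)\,dt=\int_0^v\psi(t)\,b(y',\tilde g(y')+t)\,dt+O(t_2^{1+\beta}).$$

If $|v|\le2t_1$, the last integral is $vB(y')+O(t_1^{1+\beta\wedge1})+O((|v|-t_1)_+)$. If $|v|>2t_1$, both it and $v$ are $O((|v|-t_1)_+)$. Divide by $\tilde B(y')$. □

Fix a small $\eta>0$. Constants may depend on $\eta$, except those in $O(\eta)$. The weights will be taken from a finite set depending only on $\eta$ and the class, and will satisfy

$$|w_y(\theta)Pf(\theta,x)-1|\le\eta\quad\text{for all }\theta\text{ and }|x-x_g(y)|\le r_\eta,\tag{9}$$

with some $r_\eta>0$.

LEMMA 3. *Let $\tilde g\in\mathscr G$ and $p$ be smooth functions on $M$, let $\psi$ be the $(t_1,t_2)$-profile, and let $\kappa=p(y')\psi(t-\tilde g(y'))/j(y',t)$. Then*

$$\|\kappa\|_{1/2}^2\le C\big(\|p\|^2\|\psi\|_{1/2}^2+t_2\|p\|\,\|p\|_{H^1}\big).\tag{10}$$

*Consider a sequence of such functions, of images $f$, of points $y$ and of weights satisfying (9). Suppose that $t_2\to0$, $\|\tilde g-g\|\to0$ and $t_2\|p\|_{H^1}=o(\|p\|\,\|\psi\|_{1/2}^2)$. Suppose also that the mass of $p^2/\|p\|^2$ outside every ball of fixed radius about $y$ tends to zero. Then*

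$$\mathrm E_f(T_{w_y}\kappa)^2=c_N\frac{H_f(y)}{J_g(y)}\,\|p\|^2\|\psi\|_{1/2}^2\,(1+O(\eta)+o(1)).\tag{11}$$

PROOF. For a Euclidean norm $|\cdot|_*$ on $\mathbb R^N$, put $E_*(\kappa)=(2\pi)^{-N}\int|\xi|_*|\hat\kappa|^2$. This is a constant multiple of

$$\iint\frac{(\kappa(x)-\kappa(x'))^2}{|x-x'|_\circ^{N+1}}\,dx\,dx',$$

where $|\cdot|_\circ$ is the dual norm. Two properties follow. Composition with a map which differs from the identity by an $\epsilon$-Lipschitz map changes $E_*$ by a factor $1+O(\epsilon)$. For a bounded Lipschitz function $F$, we have $E_*(F\kappa)^{1/2}\le\|F\|_\infty E_*(\kappa)^{1/2}+C_F\|\kappa\|$.

Suppose first that $p$ is supported in a small ball about $y$ and that $t_2$ is small. Use normal coordinates $v\mapsto y(v)$ on $M$ at $y$, and set

$$\Psi(v,t)=y(v)+\{\tilde g(y(v))+t\}\nu(y(v)),\qquad A=D\Psi(0).$$

The differentials $D\Psi$ are equicontinuous over $\mathscr G$. Hence, on the support, $A^{-1}\Psi$ differs from the identity by a map with small Lipschitz constant, which extends to $\mathbb R^N$ with the same constant. The factor $1/j$ is Lipschitz and nearly constant there. Up to an arbitrarily small relative error and a term $O(t_2\|p\|^2)$, we may thus replace $\kappa$ in $E_*$ by $j_{\tilde g}(y)^{-1}(p\otimes\psi)\circ A^{-1}$.

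We have $|\det A|=j_{\tilde g}(y)$. The last column of $A^{-\top}$ is the gradient of $t-\tilde g(y')$ at $x_{\tilde g}(y)$, which is $\nu_{\tilde g}/(\nu,\nu_{\tilde g})$. Changing variables in the Fourier integral, we find that the energy of the new function is

$$\frac{|\nu_{\tilde g}(y)|_*}{J_{\tilde g}(y)}\,\|p\|^2\|\psi\|_{1/2}^2+O\big(\|p\|\,\|p\|_{H^1}\|\psi\|^2\big).\tag{12}$$

Since $\|\psi\|^2\le Ct_2$, this gives (10) by a finite partition of unity. For (10) alone, bounded bi-Lipschitz constants suffice, so $t_2$ need not be small.

For (11), cut $p$ smoothly to a small ball about $y$. By (10) and (3), the discarded part is negligible. Apply (12) to the remaining part, first with the usual norm and then with $|\xi|_*^2=|\xi|^2+|\xi'|^2$, where $\xi'$ is the component orthogonal to $\nu_{\tilde g}(y)$. The leading terms agree. Therefore the measure $|\xi||\hat\kappa|^2d\xi$, once normalized, concentrates in the directions $\pm\nu_{\tilde g}(y)$, when we pass to the limit along the sequence and then shrink the ball.

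By compactness, $\tilde g-g\to0$ in $C^1$. So the right side of (3) is asymptotic to

$$\frac{c_N\|p\|^2\|\psi\|_{1/2}^2}{J_g(y)\,\bar w_y(\nu_g(y))}.$$

By Lemma 1, lines passing farther than $r_\eta$ from $x_g(y)$ contribute $O(\|\kappa\|_{L_1}^2)=O(t_2^2\|p\|^2)$, both to (3) and to $\mathrm E_f(T_{w_y}\kappa)^2$. This is negligible. On the other lines, (9) allows us to replace $1/w_y$ by $Pf$. It also gives $1/\bar w_y(\nu_g(y))=H_f(y)(1+O(\eta))$. □

Put

$$t_-=n^{-\tau+\eta},\qquad t_+=n^{-\tau'-\eta},\qquad\delta_n=n^{-\tau-\eta/(2d)},$$

where $\eta<(\tau-\tau')/2$. In the next lemma, $f$ ranges either over $\mathscr F(\mathscr A)$, or over the set $\mathscr U_\delta(f_0)$ of Theorem 4 with $\delta$ small depending on $\eta$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$, uniformly in $f$.

LEMMA 4. *There is $c_1>0$ with the following property. For every small $\eta$, one can construct from at most $\eta n$ observations a smooth $\tilde g\in\mathscr G$, weights $w_y$, and a function $\tilde B$ with $|\tilde B|\ge c_0/2$ and $|\nabla^k\tilde B|\le C_kn^{k\tau'}$, such that on an overwhelming event (9) holds for all $y$ and*

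$$\|\tilde B-B\|_\infty\le n^{-c_1},\qquad\big\|(|\tilde g-g|-t_-)_+\big\|\le C\delta_n.\tag{13}$$

PROOF. We use a bounded number of independent blocks of observations, each of size proportional to $n$. Approximate minimizers are chosen from countable dense sets, so they are measurable. Smooth functions are dense in $\mathscr G$, as one sees by applying the heat semigroup.

*A first estimate.* Apply Lemma 1 with $w=1$ to the translates of a mollifier of width $h=n^{-1/(4N+8)}$. The summands are $O(n^{1/4})$, and the bias in $L_2$ is $O(h^{\beta\wedge1/2})$. Take an approximately nearest element $f'$ of the class. Moment bounds for bounded independent variables give $\zeta:=\|f'-f\|\le n^{-c}$ on an overwhelming event.

Let $g',B'$ be the edge and jump of $f'$, and let $v=|g'(y)-g(y)|$. For a small constant $c$, the ball of radius $cv$ about $x_g(y)$ misses $\Gamma_{g'}$, and $f',a,b$ oscillate on it by less than $c_0/8$. It contains a ball of comparable radius on each side of $\Gamma_g$. On one of these, $|f-f'|\ge c_0/8$. Hence $v^N\le C\zeta^2$.

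Next, average $f-f'$ over two balls of radius $\zeta^{1/N}$, at distance $O(\zeta^{1/N})$ from $x_g(y)$ and on opposite sides of both edges. This gives $|B'-B|\le C(\zeta^{(\beta\wedge1)/N}+\zeta^{1/2})$. Let $\tilde B$ be $B'$ mollified at scale $n^{-\tau'}$. We obtain the first part of (13), and a smooth edge $\tilde g\in\mathscr G$ with $\|\tilde g-g\|_\infty\le n^{-c_1}$. Here $c_1<\tau/2$ does not depend on $\eta$.

For $\mathscr A$, the set of parameters $(g,a,b)$ is compact. Thus the functions $Pf$ are equicontinuous, and $Pf$ and $I_f$ depend uniformly continuously on $f\in L_2$. We obtain (9) by choosing $w_y$ close to $1/Pf'(\cdot,x_{g'}(y))$ in a fine finite net of smooth even weights. In the setting of Theorem 4, use $f_0$ in place of $f'$.

*Refinement.* Suppose that $t_-<t\le n^{-c_1}$ and that the current edge satisfies

$$\big\|(|\tilde g-g|-t)_+\big\|\le C\delta_n.\tag{14}$$

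We show how to obtain (14) with $t'=tn^{-\eta/2}$ in place of $t$. On a new block, compute (4) without truncation, with $w=1$, the $(t,2t)$-profile, the cut-off $n^{\mu+\eta/(2d)}$, and $\varphi=1$ on $[-1,1]$. Lemma 2 gives

$$\hat g-g=(\Pi g-g)+\Pi R+Z,$$

where $Z$ is conditionally centred. For either class, $\|\Pi g-g\|\le C\delta_n$. If $\eta<c_1(\beta\wedge1)$, then (8) shows that $\Pi R$ is the sum of a function of $L_2$ norm $O(\delta_n)$ and a function which is uniformly $o(t')$.

By (3), (6) and (10),

$$\operatorname{Var}Z(y)\le Cn^{-2\tau+\eta/2}(1+t/t_+)\le Cn^{-3\eta/2}t^2.$$

By Lemma 1 with a small $s\le\eta$, each summand of $Z(y)$ is bounded by

$$Cn^{-2\tau+\eta/2}t_-^{-1-s}\le Cn^{-\eta}t.$$

Bernstein's inequality gives $\mathrm P(|Z(y)|>t'/4)\le2\exp(-cn^{\eta/2})$. Since $|Z|\le Cn$, integration in $y$ and Markov's inequality show that $\|(|Z|-t'/4)_+\|\le\delta_n$ on an overwhelming event. There,

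$$\big\|(|\hat g-g|-t'/2)_+\big\|\le C\delta_n.$$

Choose the new $\tilde g$ to minimize $\|(|\hat g-\tilde g|-t'/2)_+\|$, within $\delta_n$, among the smooth members of $\mathscr G$. The triangle inequality gives (14) for $t'$. After at most $2/\eta$ steps we have $t\le t_-$. □

We now use these estimates in (4), with the $(t_-,t_+)$-profile and a nonzero $\varphi$. Condition on them, on the event of Lemma 4. Its complement is negligible because of the truncation. For small $\eta$, (8) and (13) give, before truncation,

$$\hat g=\Pi g+\Pi R+Z,\qquad\|R\|\le Cn^{-\tau-c},\tag{15}$$

with $c=c(\eta)>0$ and $Z$ centred.

Apply Lemma 3 to $p=q_y/\tilde B$. Its hypotheses follow from (6), (7) and the bound $t_+\|p\|_{H^1}/\|p\|\le n^{-\eta+o(1)}$. The squared mean $(\int\kappa_yf)^2$ is at most $Cn^{-c}\|q_y\|^2$. Since $\pi c_N=\rho_N/(2\rho_d)$, we obtain, uniformly,

$$\operatorname{Var}Z(y)=\Big(\frac\Lambda{2\pi}\Big)^d\frac{[\varphi^2]}{n\ell_nI_f(y)}\,(1+O(\eta)+o(1)).\tag{16}$$

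The summands of $Z(y)$ are $O(\Lambda^dt_-^{-1-s}/n)$. For $s\le\eta$ this is at most $n^{-\eta/2+o(1)}$ times the standard deviation. By the Berry–Esseen inequality, $Z(y)$ is uniformly asymptotically normal.

For the analytic class take $\Lambda=\log n/(2\gamma)$. Let $0\le\varphi\le1$ be equal to $1$ on $[0,1+\eta]$ and to $0$ beyond $1+2\eta$. By the Cauchy–Schwarz inequality and (6),

$$|\Pi g(y)-g(y)|^2\le L\sum_{\lambda_i>(1+\eta)\Lambda}e^{-2\gamma\lambda_i}e_i(y)^2=O(n^{-1-\eta/2}).$$

Also $|\Pi R(y)|\le\|q_y\|\|R\|=o(n^{-1/2})$. The bias is thus negligible, and (16) equals $\sigma_n^2(f,y)(1+O(\eta)+o(1))$. By Bernstein's inequality the truncation has a negligible effect. Letting $\eta$ tend to zero sufficiently slowly with $n$ proves the theorem. □

PROOF OF THEOREM 2. Fix $\eta$ again, and keep the estimates of the preceding proof. Put $\tilde\sigma(y)=\sigma_n(f',y)$, with $f'$ from Lemma 4. On the overwhelming event, $\tilde\sigma/\sigma_n(f,\cdot)\to1$ uniformly. Moreover $\|\tilde g-g\|\le Ct_-$. As $\mathscr A$ is bounded in every $C^k$, interpolation gives $\|\tilde g-g\|_\infty\le n^{-1/3}$ for small $\eta$ and large $n$.

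Let $h=n^{-1/(2\beta+N+1)}$, which is much larger than $n^{-1/3}$. Let $\Phi$ be the standard normal distribution function. Define

$$\Xi(y,t)=\Phi\Big(\frac{\hat g(y)-t}{\tilde\sigma(y)}\Big)\quad\text{if }|t-\tilde g(y)|\le h,$$

and $\Xi=1_{\Omega_{\tilde g}}$ elsewhere. Outside this strip, $\Xi=1_{\Omega_g}$.

For $x$ in $\Omega_{\tilde g}$ or in the strip, we can specify a ball of radius $h$ inside $\Omega_g$ at distance $O(h)$ from $x$. If $x=(y,t)$ with $|t|\le2r$, centre it at $x-Ch\nu(y)$; otherwise centre it at $x$. Take a smooth kernel of scale $h$, supported in this ball, which reproduces the value at $x$ of polynomials of degree less than $\beta$. Its squared norm $\|\cdot\|_{1/2}^2$ is $O(h^{-N-1})$. Lemma 1 provides an estimator $\hat f_+(x)$ of $(a+b)(x)$ with mean squared error

$$O(h^{2\beta}+n^{-1}h^{-N-1})=o(n^{-1/2}),$$

because $\beta>(N+1)/2$. Construct an estimator $\hat f_-$ of $a$ in the same way on the other side.

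Set $\hat f=\Xi\hat f_++(1-\Xi)\hat f_-$ on the supporting ball and $\hat f=0$ outside, and truncate to $[0,2Q]$. Truncation reduces the error and makes the exceptional event negligible. Before truncation, $\hat f-f$ differs from $b(\Xi-1_{\Omega_g})$ by a function whose expected squared norm is $o(n^{-1/2})=o(R_n(f))$. Furthermore,

$$\|b(\Xi-1_{\Omega_g})\|^2\le(1+o(1))\int_MB^2j_g\,\tilde\sigma\,\omega\Big(\frac{\hat g-g}{\tilde\sigma}\Big)dy,\qquad\omega(z)=\int(\Phi(v)-1_{\{z<v\}})^2dv.$$

The function $\omega$ is Lipschitz, and its standard normal expectation is $\int\Phi(1-\Phi)=1/\sqrt\pi$. Uniform asymptotic normality and the bound on second moments show that the expectation of the right side is $R_n(f)(1+O(\eta)+o(1))$. Let $\eta\to0$ slowly. □

PROOF OF THEOREM 3. We move the edge, and change the intensities so as to hide the movement at large scales. The construction will also serve for Theorem 4. In both cases $g_0$ is analytic, and $\Lambda$ is a constant times $n^\mu$ times a power of $\log n$. Write $I=I_{f_0}$, let $B_0$ be the jump of $f_0$, and put

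$$\varepsilon=n^{-\tau},\qquad K=\exp\sqrt{\log n}.$$

Let $\mathscr E_n$ be the set of smooth functions $G$ on $M$ with $\|G\|_{C^k}\le K\varepsilon\Lambda^k$ for $0\le k\le\lceil\beta\rceil$. We distinguish two cases.

(I) If $\tau'>\mu$, put $t_*=K^2n^{-\tau'}$. With a smooth probability density $\chi_0$ supported in $[-1,1]$, define

$$C_G(y,t)=\frac{G(y)B_0(y)}{t_*}\,\chi_0\Big(\frac{t-g_0(y)}{t_*}\Big).$$

(II) If $\tau'=\mu$, put $t_*=1/\Lambda$ and $C_G=0$.

In both cases $\Lambda t_*\le1$ for large $n$, and $\log(t_*/(K^2\varepsilon))\sim\ell_n$. Set

$$F_G=a_0-C_G+b_01_{\Omega_{g_0+G}},\qquad f_G=F_G\Big/\int F_G.$$

In case (I), $\|C_G\|_{C^\beta}\le CK\varepsilon t_*^{-1-\beta}\to0$. In both cases $\int F_G\to1$. Since $f_0$ is interior, $f_G\in\mathscr U_\delta(f_0)$ for large $n$, provided that $G\in\mathscr E_n$ and $g_0+G\in\mathscr G$. The function $F_G-f_0$ is supported in $\{|t|\le2r\}$. By the second preliminary fact, $Pf_G/Pf_0\to1$ uniformly over $\mathscr E_n$ and over the common set where these densities are positive.

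LEMMA 5. *Fix $y\in M$, a smooth positive function $A$ on $M$, and a nonzero $\varphi\ge0$. Let $h$ be a multiple of $Aq_y$ such that $n\ell_n\|h\|^2$ is bounded away from zero and infinity. Uniformly over $G$ with $G,G+h\in\mathscr E_n$,*

$$\iint\frac{(Pf_{G+h}-Pf_G)^2}{Pf_0}\,du\,d\theta=\ell_nI(y)\|h\|^2(1+o(1)).\tag{17}$$

PROOF. By (6),

$$\|h\|_{L_1}\|h\|_\infty+\Lambda^d\|h\|_{L_1}^2\le C\|h\|^2,\qquad|\nabla h|\le C\Lambda\|h\|_\infty,\tag{18}$$

and $\|h\|_\infty/\varepsilon$ lies between two powers of $\log n$. Write $D=F_{G+h}-F_G=D_1-C_h$, where $D_1$ is supported between the two edges. As $(\int D)^2=O(\|h\|^2)$, the normalizing constants do not affect (17), and we may work with $PD$.

On the lines concerned, $1/Pf_0$ is continuous and positive. Approximating it from above and below, it suffices to evaluate $\iint(PD)^2W$ for a smooth function $W$ of the unoriented line. Polar coordinates give

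$$\iint(PD)^2W\,du\,d\theta=\frac2{\rho_N}\iint D(x_1)D(x_2)\,k(x_1,x_2)\,dx_1dx_2,\tag{19}$$

where $k(x_1,x_2)$ is $|x_1-x_2|^{-d}$ times the value of $W$ on the line through $x_1,x_2$. In particular $|\nabla k|\le C|x_1-x_2|^{-d-1}$.

Write $x_i=y_i+(g_0(y_i)+v_i)\nu(y_i)$ and $\varrho=|y_1-y_2|$. Then $|x_1-x_2|$ is comparable to $\varrho+|v_1-v_2|$. The integral of $|k|$ in $v_2$, over an interval of length $v$, is therefore at most

$$C\varrho^{-d}\min\big(v,\sqrt{\varrho v}\big).\tag{20}$$

On the normal through $y_1$, both $|D_1|$ and $|C_h|$ have integral $O(|h(y_1)|)$. We divide the double integral on the right of (19) into four parts.

*The term $D_1D_1$ on $\varrho\le K^2\varepsilon$.* By (20) with $v=\|h\|_\infty$, and (18), it is at most

$$C\|h\|^2\int_0^{K^2\varepsilon}\min\Big(1,\sqrt{\varrho/\|h\|_\infty}\Big)\frac{d\varrho}\varrho=O(\|h\|^2\log K)=o(\ell_n\|h\|^2).$$

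*The terms containing $C_h$ on $\varrho\le t_*$.* By (20) with $v=2t_*$, they are at most

$$C\|h\|^2\int_0^{t_*}\sqrt{\varrho/t_*}\,\frac{d\varrho}\varrho=O(\|h\|^2).$$

*The region $\varrho>t_*$.* In case (II) it contributes at most $C\Lambda^d\|h\|_{L_1}^2=O(\|h\|^2)$. In case (I), the masses of $D_1$ and $C_h$ on each normal nearly cancel: $\int Dj\,dv_2=o(1)h(y_2)$ uniformly. The gradient bound for $k$ then gives

$$\Big|\int D(x_2)k(x_1,x_2)\,j\,dv_2\Big|\le C\|h\|_\infty\,\varrho^{-d}\big(t_*/\varrho+o(1)\big).$$

The contribution is $o(\ell_n\|h\|^2)$.

*The term $D_1D_1$ on $K^2\varepsilon<\varrho\le t_*$.* Here $|v_i|\le\varrho/K$. We may replace $x_i$ by $x_{g_0}(y_i)$ in $k$, and the mass of $D_1$ on each normal by $hB_0j_{g_0}$, with total error $o(\ell_n\|h\|^2)$. Replacing $h(y_2)$ by $h(y_1)$ costs $O(\Lambda t_*\|h\|^2)$, by (18).

The area element of $\Gamma_{g_0}$ is $j_{g_0}dy/(\nu,\nu_{g_0})$. Since $t_*\to0$, polar coordinates on $\Gamma_{g_0}$ show that the area integral of $k$ in its second variable, over the present region, is $\rho_d\ell_n(\overline W(y_1)+o(1))$. Here $\overline W(y_1)$ is the mean of $W$ over the tangent lines at $x_{g_0}(y_1)$. This part therefore equals

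$$\rho_d\ell_n\int_Mh^2B_0^2J_{g_0}\overline W\,dy_1+o(\ell_n\|h\|^2).$$

Finally, $h^2/\|h\|^2$ concentrates at $y$. Let $W$ approach $1/Pf_0$ and compare with (1). □

LEMMA 6. *Let $A$ be as in Lemma 5. Let $\varphi$ be nonzero and supported in $(-1,1)$, with $0\le\varphi<1$. For independent standard normal $\zeta_i$, put*

$$G=\frac A{\sqrt{n\ell_n}}\sum_i\Big(\frac{\varphi(\lambda_i/\Lambda)}{1-\varphi(\lambda_i/\Lambda)}\Big)^{1/2}\zeta_ie_i.\tag{21}$$

*Suppose that $g_0+G\in\mathscr G$ with probability tending to one. Condition $G$ on this event and on $G\in\mathscr E_n$, and draw the sample from $f_G$. For each $y$ there is a function $G^\perp$ of $G$ such that the law of $G(y)$, given $G^\perp$ and the sample, is within $o_P(1)$ in total variation of a normal law with variance*

$$s_n^2(y)=\Big(\frac\Lambda{2\pi}\Big)^d\frac1{n\ell_n}\,\frac{[\varphi]^2}{I(y)[\varphi^2]+A(y)^{-2}[\varphi(1-\varphi)]}.\tag{22}$$

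PROOF. By (6) and the Gaussian maximal inequality, $\|G\|_{C^k}$ is, in probability, at most $\varepsilon\Lambda^k$ times a power of $\log n$. The conditioning thus changes the prior by $o(1)$ in total variation, which does not affect the assertion.

Put $h=Aq_y/(A(y)\|q_y\|\sqrt{n\ell_nI(y)})$, so that $n\ell_nI(y)\|h\|^2\to1$. By (6), the squared Cameron–Martin norm of $h$ for the prior (21) tends to

$$\iota=\frac{[\varphi(1-\varphi)]}{I(y)A(y)^2[\varphi^2]}.$$

Hence $G=G^\perp+zh$, where $z$ is independent of $G^\perp$ and is centred normal with variance tending to $1/\iota$. With probability tending to one, $2G^\perp\in\mathscr E_n$. Fix such a $G^\perp$; what follows is uniform in it.

Let $\xi_z=Pf_{G^\perp+zh}/Pf_{G^\perp}-1$, and take expectations under $f_{G^\perp}$. The variables $\xi_z$ are centred and uniformly $o(1)$. For fixed $z,z'$, Lemma 5 gives

$$n\,\mathrm E(\xi_z-\xi_{z'})^2\to(z-z')^2.$$

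Since $\xi_0=0$, polarization gives $n\,\mathrm E(\xi_z-z\xi_1)^2\to0$. Expanding the logarithm, we find that the likelihood ratio of the sample is

$$\exp\{z\Delta_n-z^2/2+o_P(1)\},\qquad\Delta_n=\sum_{i=1}^n\xi_1(\Theta_i,U_i)\xrightarrow{\mathscr D}\mathscr N(0,1).$$

For fixed $z$, both this ratio and $\exp(z\Delta_n-z^2/2)$ have bounded second moments. Their difference therefore tends to zero in $L_1$. Integrate this statement against the prior over a bounded interval of $z$, and then let the interval increase. It follows that the posterior of $z$ is within $o_P(1)$, in total variation, of $\mathscr N(\Delta_n/(1+\iota),1/(1+\iota))$. Finally $G(y)=G^\perp(y)+zh(y)$, and $h(y)^2/(1+\iota)\sim s_n^2(y)$ by (6). □

Revealing $G^\perp$ can only reduce a Bayes risk. Lemma 6 therefore shows that, under this prior, every estimator satisfies

$$\mathrm E(\bar g(y)-g(y))^2\ge(1-o(1))s_n^2(y).\tag{23}$$

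On the normal through $y$, the function $f_G$ differs uniformly by $o(1)$ from $a_0+b_01_{\{t<g(y)\}}$. Consider a point $t$ at signed distance $vs_n(y)$ from the centre of the approximating normal law of $g(y)$, with $v$ bounded. The conditional variance of $f_G(y,t)$ is $B_0(y)^2\Phi(v)(1-\Phi(v))+o_P(1)$. Integrating over a bounded range of $v$, and then enlarging the range, gives

$$\mathrm E\int_{-3r}^{3r}(\bar f-f_G)^2(y,t)\,j(y,t)\,dt\ge(1-o(1))\frac{B_0(y)^2j_{g_0}(y)s_n(y)}{\sqrt\pi}.\tag{24}$$

The remainders in (23) and (24) do not depend on the estimator. The prior does not depend on $y$, so Fatou's lemma allows us to integrate both inequalities over $M$.

For the analytic class take $A=1$ and $\Lambda=\log n/(2\gamma)$. If $\varphi$ is supported in $[-1+\eta,1-\eta]$, then

$$\mathrm E\sum e^{2\gamma\lambda_i}G_i^2\le Cn^{-\eta}\Lambda^d\to0.$$

Thus $g_0+G\in\mathscr A$ with probability tending to one. As $\varphi$ approaches the indicator of $(-1,1)$, both $[\varphi]$ and $[\varphi^2]$ tend to $\rho_d/d$. The ratio of (22) to $\sigma_n^2(f_0,y)$ then tends to one, uniformly in $y$. The theorem follows from (23) and (24). □

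PROOF OF THEOREM 4. Define $\Lambda$ by

$$V_n\Lambda^{2\alpha+d}\,\frac{\alpha}{(\alpha+d)(2\alpha+d)}=L,$$

and let $\varphi_0(\lambda)=(1-|\lambda|^\alpha)_+$. Integration in polar coordinates gives

$$L\Lambda^{-2\alpha}=\frac{V_n\Lambda^d}{\rho_d}[\varphi_0(1-\varphi_0)],\qquad P_n=\frac{V_n\Lambda^d}{\rho_d}[\varphi_0].\tag{25}$$

For the upper bound, choose a smooth even $\varphi$ of compact support, with $\varphi_0\le\varphi\le1$ and $[\varphi^2]\le(1+\eta)[\varphi_0^2]$. Then $\|\Pi g-g\|^2\le L\Lambda^{-2\alpha}$ on $\mathscr S$. For small $\delta$, we have $I_f=I_{f_0}(1+O(\eta))$ on $\mathscr U_\delta(f_0)$, by the second preliminary fact and the compactness of $\mathscr S$ in $C^1$. Since $\Lambda^{-\alpha}=n^{-\tau+o(1)}$, the term $\Pi R$ in (15) is negligible. By (16) and (25), uniformly on $\mathscr U_\delta(f_0)$,

$$\mathrm E_f\|\hat g-g\|^2\le\Big(L\Lambda^{-2\alpha}+\frac{V_n\Lambda^d}{\rho_d}[\varphi_0^2]\Big)(1+O(\eta)+o(1))=P_n(1+O(\eta)+o(1)).$$

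For the lower bound, choose a smooth positive $A$ with $1-\eta\le A^2I\le1$. Choose a smooth even $\varphi$, supported in $\{0<|\lambda|<1\}$, with $0\le\varphi\le(1-\eta)\varphi_0$ and $[\varphi]\ge(1-2\eta)[\varphi_0]$. We check that the prior (21) concentrates on $\mathscr S$.

Let $\mathscr L$ be the operator $e_i\mapsto\lambda_i^\alpha e_i$. It is pseudodifferential of order $\alpha$, and its commutator with multiplication by $A$ has order $\alpha-1$. Hence $\|\mathscr LG\|=\|A\mathscr L(G/A)\|+o_P(1)$. We have

$$|\lambda|^{2\alpha}\frac{\varphi}{1-\varphi}\le(1-\eta)\varphi_0(1-\varphi_0).$$

By (6) and (25), the Gaussian quadratic form $\|A\mathscr L(G/A)\|^2$ therefore has mean at most $(1-\eta)L+o(1)$. As a form in the $\zeta_i$, its largest eigenvalue is $O(\Lambda^{2\alpha}/(n\ell_n))=O(\Lambda^{-d})$, so its variance tends to zero. Thus $G\in\mathscr S$ with probability tending to one.

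Since $I\le A^{-2}$, (22) gives

$$s_n^2(y)\ge\Big(\frac\Lambda{2\pi}\Big)^d\frac{A(y)^2[\varphi]}{n\ell_n}.$$

Integrating (23) over $M$ and using (25), we find that, for every $\delta>0$, the minimax risk is at least $(1-\eta)(1-2\eta)P_n(1-o(1))$. As $\eta$ is arbitrary, the theorem follows. □
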